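# Random tours that preserve all subtour slacks up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract** A tour is *compatible* with a point $x^*$ of the subtour polytope of the Symmetric Traveling Salesman Problem if it has zero slack in every subtour elimination constraint in which $x^*$ has zero slack. We show that all of the slacks, zero or not, can be controlled at once. For every $x^*$ there is a random tour whose expected slack in each subtour elimination constraint is at most an absolute constant times that of $x^*$. For every metric, its expected cost is also at most an absolute constant times that of $x^*$. When $x^*$ is rational, the tour can be sampled in expected polynomial time. It follows that the vertices of any connected weighted graph have a random cyclic order in which each side of a cut of $\alpha$ times the minimum weight forms $1+O(\alpha-1)$ intervals in expectation. We also obtain randomised constant-factor approximation algorithms for minimising the number of gaps in the rows of a 0-1 matrix, and for minimising the excess of a planar Euclidean tour over the perimeter of the convex hull. The constants are explicit, but large.

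**Keywords** Traveling salesman problem · Subtour relaxation · Near-minimum cuts · Consecutive ones property

**Mathematics Subject Classification** 90C27 · 90C59 · 68W25

## 1 Introduction

Let $V$ be a set of $n\ge3$ vertices. A *tour* is a Hamiltonian circuit of the complete graph on $V$, and the *symmetric traveling salesman problem* (STSP) asks for a cheapest tour. Its *subtour relaxation* optimises over the polytope $\mathrm{SEP}(V)$ of non-negative edge vectors $x$ with

$$x(\delta(\{v\}))=2\qquad(v\in V),\tag{1}$$

$$x(\delta(U))\ge2\qquad(\emptyset\ne U\subsetneq V).\tag{2}$$

Here $\delta(U)$ consists of the edges leaving $U$. Given $x^*\in\mathrm{SEP}(V)$, we call $\sigma^*(U)=x^*(\delta(U))-2$ the *slack* of $U$. The slack of $U$ in a tour $H$ is $|H\cap\delta(U)|-2$, and it vanishes precisely when $U$ is an interval of $H$.

Fortini, Letchford, Lodi and Wenger [6] asked how much a solution $x^*$ reveals about good tours. They call a tour *compatible* with $x^*$ if every set of zero slack is an interval. In their experiments the best compatible tour is usually good. They also give metric instances on which its cost approaches $5/3$ times the optimum, and leave the worst-case ratio open.

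Compatibility uses a fragile part of the information in $x^*$. It says nothing about a set whose slack is tiny but positive, and an arbitrarily small perturbation of $x^*$ can make every tour compatible. It is natural to ask whether rounding can respect *every* constraint (2), each in proportion to its slack. Our main result says that it can.

**Theorem 1** *For every $x^*\in\mathrm{SEP}(V)$ there is a random tour $H$ with the following properties.*

*(a) $\mathbb E\,[\,|H\cap\delta(U)|-2\,]\le 168100\,\sigma^*(U)$ for every $\emptyset\neq U\subsetneq V$.*

*(b) $\mathbb E\,[c(H)]\le4100\,c(x^*)$ for every metric $c$ on $V$.*

*(c) If $\sigma^*(U)\le1/20$, then (a) holds with the constant $120$, and $|H\cap\delta(U)|\le8$ with probability one.*

*If $x^*$ is rational, then $H$ can be sampled in expected polynomial time.*

The point $x^*$ need not be optimal or extreme, and the distribution does not depend on $c$. The zero-slack case shows that the ratio studied in [6] is finite, although we do not determine its value.

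For spanning trees, an analogue of Theorem 1 is classical. Held and Karp [12] showed that $x^*$ is a convex combination of 1-trees. In such a combination, a set $U$ avoiding the special vertex induces $1+\sigma^*(U)/2$ components on average. Parity correction turns a tree into a tour and gives (b) alone with the factor $3/2$ (Wolsey [19]), or slightly less (Karlin et al. [13]). However, it does not keep the sets of small slack contiguous.

For cuts, the cactus of Dinitz et al. [5] gives a cyclic order in which all sets of zero slack are intervals. Benczúr and Goemans [2] represent the cuts of less than $6/5$ times the minimum weight by polygons, but some vertices may then lie inside a polygon, with no place in its cyclic order. Klein et al. [14] construct spanning trees that are thin on the near-minimum cuts. We know of no earlier result of the form (a), even without the cost bound.

Our proof borrows several ideas. The chain in Sect. 2.2 resembles the chain of narrow cuts of An et al. [1], and we cross each of its cuts once, as Gao [8] does. We remove vertices by splitting off [9,15], and we charge a path for its excess over the distance between its ends, as in Blum et al. [3]. The algorithm repeatedly replaces a nearly tight set by a path and keeps only the two ends in the relaxation. The resulting decrease in the fractional cost pays for the excess. Stored paths must sometimes be cut again, and a random threshold selects the place.

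Section 2 studies nearly tight sets. The algorithm is given in Sect. 3 and analysed in Sect. 4. Section 5 derives some consequences, and Sect. 6 lists open questions.

Before going on, we note that randomisation is unavoidable. Take a wheel with $m$ rim vertices, with weight $1-1/m$ on the rim edges and $2/m$ on the spokes. Each pair of adjacent rim vertices has slack $2/m$, and every tour separates one such pair. So no single tour satisfies (a) when $m$ is large. The same example shows that the linear dependence on the slack cannot be improved.

## 2 The structure of nearly tight sets

### 2.1 Notation and basic facts

Throughout, $\eta=1/10$, $\varepsilon=1/20$, and $r\in V$ is a fixed root. Metrics may take the value zero. In particular, each set $U$ has a *cut metric*, equal to 1 on $\delta(U)$ and 0 elsewhere. We write $c(x)=\sum_e c_ex_e$.

In this section $r\in W\subseteq V$ and $x\in\mathrm{SEP}(W)$, and $\sigma$ denotes slack with respect to $x$. We write $E(A)$ for the set of edges inside $A$, and $x(A,B)$ for the weight between disjoint sets $A$ and $B$. A set $L$ is *$\lambda$-connected* if $x(A,L\setminus A)\ge\lambda$ whenever $\emptyset\ne A\subsetneq L$.

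For non-empty proper subsets $A,B$ of $W$, counting edges gives the standard relations

$$\sigma(A\cap B)+\sigma(A\cup B)\le\sigma(A)+\sigma(B)\qquad(A\cap B\ne\emptyset,\ A\cup B\ne W),\tag{3}$$

$$\sigma(A\setminus B)+\sigma(B\setminus A)\le\sigma(A)+\sigma(B)\qquad(A\not\subseteq B,\ B\not\subseteq A),\tag{4}$$

$$x(A,B)=1+\tfrac12\big(\sigma(A)+\sigma(B)-\sigma(A\cup B)\big)\qquad(A\cap B=\emptyset,\ A\cup B\ne W).\tag{5}$$

By (5), every non-empty $L\subsetneq W$ is $(1-\sigma(L)/2)$-connected.

**Definition 1** An edge $uv$ is *heavy* if $\sigma(\{u,v\})\le\eta$, that is, if $x_{uv}\ge19/20$. It is *rigid* if $\sigma(\{u,v\})\le\varepsilon$.

No vertex meets more than two heavy edges. We will need two lemmas on connectivity, the first of which is well known.

**Lemma 1** *Let $\tilde x\ge0$ be a rational edge vector on $W$, and let $W'\subseteq W$ with $|W'|\ge3$. Suppose that each vertex of $W'$ has degree 2, and that each cut separating two vertices of $W'$ has weight at least 2. Then some rational $x'\in\mathrm{SEP}(W')$ satisfies $x'\ge\tilde x$ on $E(W')$, and $c(x')\le c(\tilde x)$ for every metric $c$.*

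*Proof* Scale $\tilde x$ to a multigraph with even degrees. By a theorem of Lovász [15], the edges at any vertex $s$ of such a multigraph can be paired so that replacing each pair $su,sv$ by $uv$ preserves the edge-connectivity between any two other vertices. Do this at each vertex outside $W'$, discard loops, and scale back. The cost does not increase in any metric. The degrees in $W'$ do not increase, and connectivity prevents them from falling below 2. □

**Lemma 2** *A $\lambda$-connected weighted graph with at least two vertices has at least two vertices whose individual removal leaves a $(\lambda/2)$-connected graph.*

*Proof* It suffices to find such a vertex different from any given vertex $s$. Suppose there is none. Then each $v\ne s$ has a non-empty set $A_v$, avoiding $v$ and $s$, that sends weight less than $\lambda/2$ to the complement of $A_v\cup\{v\}$. Choose $v$ with $|A_v|$ smallest, and take $w\in A_v$.

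If $v\in A_w$, the cut around $A_v\cup A_w$ has weight less than $\lambda$, which is impossible. So $v\notin A_w$. Then $A_w\setminus A_v$ sends less than $\lambda/2$ to $A_v$, and less than $\lambda/2$ to the complement of $A_v\cup A_w$. It must therefore be empty. Thus $A_w\subseteq A_v\setminus\{w\}$, contrary to the choice of $v$. □

### 2.2 Layers of a minimal set

Suppose that $|W|\ge4$. Let $S\subseteq W\setminus\{r\}$ be inclusion-minimal subject to $|S|\ge3$ and $\sigma(S)\le\eta$. Such a set exists, because $W\setminus\{r\}$ has zero slack.

The components formed on $S$ by the rigid edges are called *pieces*. By (3), two adjacent rigid edges span a set of slack at most $\eta$. So either every piece has at most two vertices, or $S$ is a single piece with three vertices. In the latter case $E(S)$ has exactly two heavy edges, both rigid, since $x(E(S))\le2$.

Consider a cycle of heavy edges in $E(S)$. Each of its vertices sends at most $1/10$ out of the cycle. By (2) it has at least 20 vertices, and hence at least 10 non-rigid edges. In each such cycle we declare one non-rigid edge to be *open*. Let $D$ be the set of heavy edges in $E(S)$ that are not open. Then $D$ is a union of disjoint paths, and it contains all rigid edges of $E(S)$.

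**Definition 2** A *layering* is an ordered partition $L_0,\dots,L_k$ of $S$ in which every edge of $D$ lies inside a layer or joins consecutive layers, and at most one edge of $D$ joins any two layers. Let $E_i$ consist of the edge of $D$ between $L_{i-1}$ and $L_i$ if there is one, and of all edges between them otherwise. The layering has *strength* $\lambda$ if every layer is $\lambda$-connected and $x(E_i)\ge\lambda$ for all $i$.

**Lemma 3** *For any choice of open edges, there is a layering of strength $1/6$, with $L_0=\{a\}$ and $L_k=\{b\}$, such that:*

*(i) Every heavy edge in $\delta(S)$ meets $a$ or $b$.*

*(ii) Let $Y\subseteq W\setminus\{r\}$ satisfy $\sigma(Y)\le\varepsilon$ and $Y\not\subseteq S\setminus\{a,b\}$. Then $Y\cap S$ is a union of initial layers or of final layers, possibly none or all. If also $Y\not\subseteq S$, no open edge lies in $\delta(Y)$.*

*(iii) On the path obtained from a heavy cycle in $E(S)$ by deleting its open edge, every non-rigid edge lies inside a layer, except possibly the first two and the last two.*

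*Proof* We first find a coarse layering, and then refine its two ends.

*The coarse layering.* Let $\mathcal A_0$ consist of the sets $\emptyset\ne A\subsetneq S$ for which both $A$ and $S\setminus A$ have slack at most $2\eta$. Whenever $\{v\}\in\mathcal A_0$ and $vv'\in E(S)$ is rigid, add the sets $\{v,v'\}$ and $S\setminus\{v,v'\}$. Call the resulting family $\mathcal A$. It is closed under complements in $S$, and by (4) its members have slack at most $3\eta$. For $A\in\mathcal A$, (5) gives

$$x(A,S\setminus A)\le1.3,\qquad x(A,W\setminus S)=1+\tfrac12\big(\sigma(A)-\sigma(S\setminus A)+\sigma(S)\big)\ge0.85.\tag{6}$$

Two members cannot divide $S$ into four non-empty parts, since the four cuts would have total weight at most $2.1+4\cdot1.3<8$. Three members cannot be pairwise disjoint, since $3\cdot0.85>2.1$.

If $\mathcal A\neq\emptyset$, take a minimal member $A_1$. For each $A\in\mathcal A$, one of $A$ and $S\setminus A$ contains $A_1$. Two members $A,B\supseteq A_1$ are nested, as otherwise $A_1$, $S\setminus A$ and $S\setminus B$ would be pairwise disjoint. So $S$ has an ordered partition whose non-trivial initial and final unions are exactly the members of $\mathcal A$. If $\mathcal A=\emptyset$, this partition has one part.

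By (3), any union of consecutive parts has slack at most $6\eta$, and is therefore $0.7$-connected. Together with (6), this shows that at most one heavy edge of $E(S)$ leaves a member of $\mathcal A$, and that such an edge joins consecutive parts. We thus have a layering of strength $0.7$, in which every heavy cycle lies inside a layer.

*Refining the ends.* Suppose that two disjoint non-empty *candidates* are given in the first layer $M$. Let $N$ be the one that meets the smaller weight of $E_1$, choosing arbitrarily if there is only one layer. To *detach* $N$ is to replace $M$ by the two layers $N$ and $M\setminus N$. At least half of the weight of $E_1$ stays at $M\setminus N$. If $E_1$ is an edge of $D$, all of it does.

Given a layering of strength $\lambda\le0.7$, apply the following rules in order.

1. If $D$ divides the first layer into two or more paths, counting isolated vertices as paths, contract these paths. Lemma 2 supplies two candidates. Detach one of them.
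2. The first layer is now a path of $D$. If this path has non-rigid edges, they divide it into segments. Take the two end segments as candidates and detach one of them.
3. If the first layer is now a rigid edge, take its ends as candidates and detach one of them.

The first layer is now a single vertex $a$. The remainder in rule 1 is $(\lambda/2)$-connected, because a cut that splits a path of $D$ contains a heavy edge. The other new layers are paths of $D$. Each set $E_i$, old or new, starts with weight at least $\lambda$ and is halved at most once. So the result is a layering of strength $\lambda/2$.

Do the same from the other end, obtaining a last layer $\{b\}$. The final strength is at least $0.7/4>1/6$.

*The three properties.* If a heavy edge leaves $S$ at $v$, then $\{v\}\in\mathcal A_0$ by (4). So $\{v\}$ is an end layer, which proves (i). Property (iii) holds because only rule 2 separates the ends of a non-rigid edge of $D$ inside a coarse layer, and this rule is used at most twice.

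For (ii), we may assume $\emptyset\ne Y\cap S\ne S$. If $Y\not\subseteq S$, then $Y\cap S\in\mathcal A_0$ by (3) and (4), and both assertions follow. Otherwise $|Y|\le2$ by the minimality of $S$. By symmetry, it remains to show that $L_1=\{a'\}$ whenever $aa'\in E(S)$ is rigid.

If $a$ and $a'$ were separated during the refinement, this happened in rule 3, and we are done. Suppose they lie in different coarse layers. A detached set never meets an edge of $D$ that leaves its old layer, so $\{a\}$ was already the first coarse layer. Every singleton in $\mathcal A$ belongs to $\mathcal A_0$, since an added singleton is the complement of a rigid pair. Hence $\{a,a'\}\in\mathcal A$, as required. □

Since $|S|\ge3$, this layering has at least three layers.

## 3 An algorithm for finding the random tour

Call a non-empty set $U\subseteq V\setminus\{r\}$ *protected* if $\sigma^*(U)\le\varepsilon$. The points of $\mathrm{SEP}(V)$ at which all protected sets have slack at most $\varepsilon$ form a rational polytope. The bounds in Theorem 1 are linear in $x^*$, so by taking convex combinations we may assume that $x^*$ is rational.

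The algorithm works in rounds. It maintains a set $W\ni r$ of *terminals* and a rational point $x\in\mathrm{SEP}(W)$, initially $V$ and $x^*$. Each round first reduces $x$, and then stores the vertices that cease to be terminals.

### 3.1 Phase 1: reducing the fractional point

Choose $S$ as in Sect. 2.2. In each heavy cycle in $E(S)$, choose the open edge uniformly among the non-rigid edges. Take the layering of Lemma 3, and put $W'=(W\setminus S)\cup\{a,b\}$.

**Lemma 4** *There are a random $a$–$b$ path $Q$ with vertex set $S$ and a random rational point $x'\in\mathrm{SEP}(W')$ such that:*

*(i) $Q$ visits the layers in order. It contains every rigid edge of $E(S)$, and every edge of $D$ that joins two layers.*

*(ii) $c(x')\le c(x)$ for every metric $c$. The edge $ab$ is heavy for $x'$, and $x'\ge x$ on the other edges of $E(W')$.*

*(iii) Let $R$ be the set of heavy edges of $E(S)$ that are not in $Q$. For every metric $c$,*

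$$\mathbb E\,[c(Q)+c(R)-c(a,b)]\le2050\,\mathbb E\,[c(x)-c(x')].$$

*Proof* Fix the open edges for the moment. Let $z$ be the restriction of $x$ to the edges inside layers. Choose a rational vector $0\le p\le6x$, supported on $E_1\cup\dots\cup E_k$, with $p(E_i)=1$ for all $i$. Draw $e_i\in E_i$ according to $p$.

*The path.* Consider an inner layer $L_i$, and let $s$ and $t$ be the ends of $e_i$ and $e_{i+1}$ in it. After the rigid edges inside $L_i$ are contracted, $12x$ gives every cut of $L_i$ weight at least 2. By the theorem of Tutte and Nash-Williams, such a vector dominates a convex combination of spanning trees (see [18]). So $L_i$ has a random spanning tree $T$ that contains its rigid edges and uses each edge $e$ with probability at most $12x_e$.

List $L_i$ in depth-first order along $T$ from $s$, always following a rigid edge first. The ends of each rigid edge are then consecutive. Let $N$ consist of $t$ and its rigid neighbour in $L_i$, if any. Move $N$ to the end of the list, with $t$ last, unless both $s\in N$ and $e_i\in D$.

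The list starts at $s$ if $e_i\in D$. We claim that it ends at $t$ if $e_{i+1}\in D$. Only the case $s\in N$ with $e_i,e_{i+1}\in D$ needs checking. In this case

$$x(N,L_i\setminus N)\le(2+\varepsilon)-(2-\eta)<1/6,$$

so $L_i=N$. If $|N|=2$, then $s\ne t$, because no vertex meets three heavy edges. This proves the claim.

Concatenating the lists gives a path $Q$ satisfying (i). Walking from $s$ through the list to $t$ costs at most $4c(T)$: the depth-first part costs at most $2c(T)$, and at most two further moves follow. Therefore

$$c(a,b)\le\mathbb E\,[c(Q)\mid\text{open edges}]\le c(p)+48\,c(z).\tag{7}$$

*The point.* Let $\chi^{ab}$ be the unit vector of the edge $ab$, and put

$$y=p+50z,\qquad \tilde x=x-\frac{y-\chi^{ab}}{2050}.$$

As $y\le50x$, we have $\tilde x\ge\frac{40}{41}x$. Let $Y\subseteq W\setminus\{r\}$ meet $W'$. If $\sigma(Y)>\varepsilon$, then $\tilde x(\delta(Y))\ge\frac{40}{41}\cdot\frac{41}{20}=2$. Otherwise Lemma 3(ii) gives $y(\delta(Y))=\chi^{ab}(\delta(Y))$, so the weight of the cut is unchanged. In particular, all degrees in $W'$ remain 2.

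Lemma 1 now gives a point $x'$ with

$$c(x)-c(x')\ge\frac{c(y)-c(a,b)}{2050}\ge0.\tag{8}$$

Applied to the cut metric of $S$, this shows that $ab$ is heavy for $x'$. This proves (ii).

*The omitted edges.* Let $I$ be the set of heavy edges inside layers, so that $c(I)\le\frac{20}{19}c(z)$. Every edge of $R$ is open or lies in $I$. Consider a heavy cycle with $m\ge10$ non-rigid edges. Each of them is open with probability $1/m$, and by Lemma 3(iii) it lies in $I$ with probability at least $(m-5)/m\ge5/m$. Hence

$$\mathbb E\,[c(R)]\le\tfrac65\,\mathbb E\,[c(I)]\le2\,\mathbb E\,[c(z)].$$

Together with (7) and (8), this proves (iii). □

### 3.2 Phase 2: storing the removed vertices

We maintain a graph $F$ on $V$, of maximum degree two, which will become the tour. Some of its edges are *marked*. The components left by deleting the marked edges are called *blocks*.

Each block is a path containing at most one terminal. It has two *ports*, one at each end; both are at the same vertex if the block is a single vertex. A port carries at most one marked edge, and is *free* if it carries none.

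A *string* on a pair of terminals $uw$ consists of blocks $B_0\ni u,\ B_1,\dots,B_q\ni w$, joined in this order by marked edges $f_1,\dots,f_q$. Its inner blocks contain no terminals. Each $f_i$ has two *anchors* $u_i\in B_{i-1}$ and $w_i\in B_i$, which are fixed when $f_i$ is created. We always have $u_1=u$ and $w_q=w$. We call

$$u_1,w_1,u_2,w_2,\dots,u_q,w_q$$

the *anchor sequence* of the string.

Between rounds there is exactly one string on each heavy edge, and there are no others. Every marked edge, and every block without a terminal, belongs to exactly one string. We use two operations.

- To *join* terminals $u$ and $w$, add a marked edge, with anchors $u$ and $w$, between free ports of their blocks.
- To *cut* a string, delete one of its marked edges and unmark the others. This leaves two blocks, each with a terminal and a newly free port. The edge to delete is chosen in Sect. 3.3.

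Initially $F$ has no edges, and we join the ends of every heavy edge. While $|W|\ge4$, we perform the following round.

1. Compute $S$, the layering, $Q$, $R$ and $x'$ as in Phase 1.
2. Cut the string on each edge of $R$.
3. Join the ends of each edge of $Q$ that has no string.
4. Unmark the strings on those edges of $Q$ that lie inside layers. Replace $W,x$ by $W',x'$. The strings on the other edges of $Q$ now form a single string on $ab$.
5. Join the ends of each heavy edge that has no string.

The ports needed in step 3 are free. Indeed, heavy edges leave $S$ only at $a$ and $b$, and at most one leaves at each, since $S$ is $(19/20)$-connected. By Lemmas 3(i) and 4(ii), all strings present after step 4 lie on heavy edges of the new point. So the ports needed in step 5 are free as well.

The algorithm stops with $|W|=3$. All three edges then have weight 1 and carry strings, so $F$ is a tour $H$.

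The next lemma holds whichever edges are deleted in step 2.

**Lemma 5** *Between rounds, every protected set $U$ with $U\cap W\ne\emptyset$ has the following properties.*

*(i) $\sigma(U\cap W)\le\varepsilon$.*

*(ii) Each anchor sequence passes between $U$ and its complement at most once, and can do so only from some $u_i$ to $w_i$.*

*(iii) If $|U\cap W|\ge2$, then $U$ is a union of blocks.*

*Proof* The properties hold initially, and joining preserves them. Consider a round with $U\cap W'\ne\emptyset$. Lemma 4(ii), applied to the cut metric of $U$, preserves (i). Moreover, Lemma 3(ii) applies to $Y=U\cap W$.

The anchor sequence on $ab$ is the concatenation of the sequences on the edges of $Q$ between layers. At most one of these edges lies in $\delta(Y)$. By (ii), the sequence on each of the others stays on one side of $U$. Where two consecutive sequences meet, the two anchors lie in the same layer, and hence on the same side. This preserves (ii).

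For (iii), suppose $|U\cap W'|\ge2$. If $Y\subseteq S$, then $Y$ contains $a$ and $b$, so $Y=S$ by Lemma 3(ii). In every case, therefore, $\delta(Y)$ contains no open edge and no edge inside a layer. Only strings on such edges are unmarked in steps 2 and 4. Every block of a string contains one of its anchors. By (ii) and (iii), all blocks of each of these strings thus lie on one side of $U$, and merging them preserves (iii). □

### 3.3 Choosing where to cut

Let $uw\in R$, and let $Z$ be the union of the pieces containing $u$ and $w$. We first observe that

$$\text{no protected set }U\text{ satisfies }\{u,w\}\subseteq U\cap W\subseteq Z.\tag{9}$$

The edge $uw$ is not rigid. So (9) follows from Lemma 5(i) and the minimality of $S$, provided that $Z\ne S$.

Suppose that $Z=S$. Then $|S|\le4$, so there is no heavy cycle in $E(S)$ and $uw\in D$. As $uw$ is heavy but not rigid, $S$ is not a single piece. It thus consists of two pieces joined by $uw$. The piece containing $a$ is a union of layers by Lemma 3(ii), so $uw\in Q$, a contradiction.

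For each anchor $v$ of the string on $uw$, define

$$\varphi(v)=\min\{\sigma^*(Y):\ Y\subseteq V,\ \ u,v\in Y,\ \ Y\cap W\subseteq Z\}.$$

Note that this uses the slacks of the *original* point $x^*$. We have $\varphi(u)=0$, and $\varphi(w)>\varepsilon$ by (9). Draw $t$ uniformly from $[0,\varepsilon]$, independently of all earlier choices. Delete $f_i$, where $i$ is the first index with $\varphi(w_i)>t$.

**Lemma 6** *Let $\emptyset\ne U\subseteq V$ satisfy $U\cap W\subseteq Z$. The probability that both anchors of the deleted edge lie in $U$ is at most $\sigma^*(U)/\varepsilon$.*

*Proof* We claim that $\varphi(u_i)\le t$. This is clear for $i=1$. Otherwise, a set $Y$ attaining $\varphi(w_{i-1})\le t$ is protected and contains the terminal $u$. By Lemma 5(ii), it also contains $u_i$, which proves the claim. Thus

$$\varphi(u_i)\le t<\varphi(w_i).$$

Now let $v,v'\in U$ be anchors, and let $Y$ attain $\varphi(v)$. The set $Y\cup U$ is admissible for $v'$, so (3) gives $\varphi(v')\le\varphi(v)+\sigma^*(U)$. The values of $\varphi$ on the anchors in $U$ therefore lie in an interval of length $\sigma^*(U)$. If $u_i,w_i\in U$, then $t$ lies in this interval. □

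## 4 Analysis of the algorithm

This section completes the proof of Theorem 1.

### 4.1 On the cost of the tour

Fix a metric $c$. Let $\Lambda$ be the sum of the following terms:

- $c(e)$ for each unmarked edge $e$ of $F$;
- $c(v,u_i)+c(u_i,w_i)+c(w_i,v')$ for each marked edge $f_i=vv'$, where $v$ lies in the block of $u_i$;
- for each free port, its distance from the terminal of its block.

Then $c(F)\le\Lambda$. For a string on $uw$, let $\ell(uw)\ge c(u,w)$ be the length of the walk along its anchor sequence. Put

$$\Phi=\Lambda+\sum_{\text{strings }uw}\big(\ell(uw)-2c(u,w)\big).$$

Initially $\Phi=0$. We bound the effect of each operation.

Joining $u$ and $w$ raises $\Lambda$ by $c(u,w)$ and adds the term $-c(u,w)$ to the sum. So $\Phi$ is unchanged.

Cutting the string on $uw$ at $f_i$ raises $\Lambda$ by at most $c(u,u_i)+c(w_i,w)\le\ell(uw)$, since unmarking never raises $\Lambda$. The term of the string disappears from the sum, so $\Phi$ rises by at most $2c(u,w)$.

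In step 4, the discarded terminals have no free ports, so $\Lambda$ does not rise. The new string satisfies $\ell(ab)\le\sum_{e\in Q}\ell(e)$. So $\Phi$ rises by at most $2c(Q)-2c(a,b)$.

A round thus raises $\Phi$ by at most $2\big(c(Q)+c(R)-c(a,b)\big)$. Let $\bar x$ be the final point. Summing Lemma 4(iii) over the rounds gives

$$\mathbb E\,[\Phi]\le4100\,\big(c(x^*)-\mathbb E\,[c(\bar x)]\big).$$

At the end, $c(H)\le\Lambda\le\Phi+c(\bar x)$. This proves Theorem 1(b). The argument does not depend on where the strings are cut.

### 4.2 On the slacks of the tour

Complementing $U$ if necessary, assume that $r\notin U$. If $\sigma^*(U)>\varepsilon$, apply (b) to the cut metric of $U$:

$$\mathbb E\,|H\cap\delta(U)|\le4100\,(2+\sigma^*(U))\le4100\cdot41\,\sigma^*(U).$$

This is (a). It remains to prove (c) for a protected set $U$, and we may assume $|U|\ge2$.

Suppose first that $U$ still contains two terminals at the end. By Lemma 5, it is a union of blocks, and each of the three strings crosses $\delta(U)$ at most once. Since a tour crosses each cut an even number of times, $|H\cap\delta(U)|=2$.

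Otherwise, there is a round with $|U\cap W|\ge2>|U\cap W'|$. By Lemma 3(ii), $U\cap W$ is then a proper subset of $S$. By the minimality of $S$, it consists of the two ends of a rigid edge.

At the start of this round, Lemma 5 shows that $U$ is made up of the string on this edge, together with initial runs of blocks from at most two adjacent strings. So the edges of $F$ inside $U$ form a connected spanning subgraph $T$ of $U$. Its marked edges lie in at most three strings and have both anchors in $U$.

We follow the edges of $T$ from this moment on, regarding any edge added later as new. Only its marked edges can ever be deleted. Call a string *exposed* if it contains a marked edge of $T$. Joining and concatenating do not increase the number of exposed strings, and cutting an exposed string decreases it. So at most three exposed strings are ever cut.

Consider such a cut, of the string on $uw$. The set $U\cap W$ is empty, a singleton, or a rigid pair in the current set $S$. If it is non-empty, it contains $u$ or $w$ by Lemma 5(ii), because $U$ contains an anchor of the string. In every case $U\cap W\subseteq Z$. By Lemma 6, conditionally on all earlier choices, the cut deletes an edge of $T$ with probability at most $20\,\sigma^*(U)$.

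Let $d$ be the number of edges of $T$ that are deleted. Then $d\le3$ and $\mathbb E\,[d]\le60\,\sigma^*(U)$. The set $U$ forms at most $1+d$ intervals of $H$, so $|H\cap\delta(U)|\le2+2d$. This proves (c), and completes the proof of (a).

### 4.3 On the running time

There are at most $n-3$ rounds. The sets of slack at most $3\eta$ can be listed in polynomial time [16], which yields $S$ and $\mathcal A$. The vertices in Lemma 2 and the values of $\varphi$ are found by minimum cut computations. The decomposition into spanning trees [18] and splitting off with capacities [7] also take polynomial time.

Suppose that $x$ has common denominator $N$. Filling each $E_i$ greedily gives a vector $p$ with the same denominator, and $x'$ can then be taken to have denominator $4100N$. Thus all numbers have polynomial length. Every random choice is among polynomially many outcomes with rational probabilities of polynomial length. The proof of Theorem 1 is complete. □

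## 5 Some consequences

In this section $C=168100$. The first corollary extends the cyclic order of the minimum cuts of a graph [5] to all of its cuts.

**Corollary 1** *Let $G$ have at least three vertices, non-negative rational edge weights and minimum cut weight $\lambda>0$. Its vertices have a random cyclic order in which every set $U$ with cut weight $\alpha\lambda$ forms at most $1+C(\alpha-1)$ intervals in expectation. The same holds for real weights.*

*Proof* Scale so that $\lambda=2$. The weight vectors with all cuts at least 2 form a rational polyhedron, so by convexity it suffices to treat rational vectors in it. Attach a copy of each vertex by an edge of weight 2, and apply Lemma 1 with $W'$ the set of copies. Using cut metrics, we obtain $x^*\in\mathrm{SEP}(W')$ with $\sigma^*(U)\le2(\alpha-1)$. Now apply Theorem 1(a). □

Next we consider contiguity requirements that may be violated at a price. A *gap* in a row of a 0-1 matrix is a maximal run of zeros with a one on each side.

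**Corollary 2** *Given a rational metric $c$, non-empty proper subsets $U_1,\dots,U_m$ of $V$ and rational weights $\omega_j\ge0$, consider the problem of finding a tour $H$ that minimises*

$$c(H)+\sum_j\omega_j\big(\tfrac12|H\cap\delta(U_j)|-1\big).$$

*In expected polynomial time one can find a tour whose expected value is at most $C$ times the optimum. The same guarantee holds for permuting the columns of a 0-1 matrix to minimise the total number of gaps.*

*Proof* Minimise $c(x)+\sum_j\omega_j\big(\frac12x(\delta(U_j))-1\big)$ over $\mathrm{SEP}(V)$, and apply Theorem 1. For a matrix, let $V$ consist of the columns and one additional zero column. Let the $U_j$ be the supports of the non-zero rows, and take $c=0$ and $\omega_j=1$. Open the tour at the additional column. □

Booth and Lueker [4] decide whether all gaps can be avoided. Haddadi and Layouni [11] approximate the number of runs of ones within $3/2$. That objective exceeds the number of gaps by the number of non-zero rows, so their result gives no ratio for gaps. Guttmann-Beck et al. [10] give a 4-approximation algorithm for the metric path problem in which all sets must be contiguous. We know of no earlier constant ratio for either problem in Corollary 2.

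In the plane, the subtour bound remains accurate to within a constant factor after the perimeter of the convex hull is subtracted.

**Corollary 3** *Let $V$ be a set of points in the Euclidean plane whose convex hull has perimeter $P$. For every $x^*\in\mathrm{SEP}(V)$, the tour of Theorem 1 satisfies*

$$\mathbb E\,[c(H)]-P\le C\,(c(x^*)-P).$$

*Proof* By the Cauchy–Crofton formula [17], the lines meeting a compact convex set have measure equal to its perimeter, which for a segment is twice its length. For each bipartition $\{U,V\setminus U\}$, let $\omega_U$ be half the measure of the lines that induce it. Then $c$ is the sum of the cut metrics with weights $\omega_U$, and $2\sum\omega_U=P$. Sum the inequalities of Theorem 1(a) with these weights. □

Finally, Fortini et al. [6] suggest branching on equations $x(\delta(U))=2$. One can impose any laminar family of such equations on nearly tight sets at bounded cost, but some restriction on the slack is necessary.

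**Theorem 2** *Let $x^*\in\mathrm{SEP}(V)$, let $c$ be a metric, and let $\mathcal L$ be a laminar family of sets of slack at most $1/20$. Some tour of cost at most $4100\,c(x^*)$ has every member of $\mathcal L$ as an interval. No constant factor is possible if sets of slack 1 are allowed.*

*Proof* Complement the members containing $r$; the family remains laminar. We change only the rule of Sect. 3.3. Call $U\in\mathcal L$ *relevant* if $U\cap W\subseteq Z$.

If no relevant set contains $u$, delete $f_1$. Otherwise, let $U$ be the largest relevant set containing $u$. By (9) and Lemma 5(ii), there is an index $i$ with $u_i\in U$ and $w_i\notin U$. Delete $f_i$. By laminarity, no relevant set contains both anchors of the deleted edge. The argument of Sect. 4.2 now gives $d=0$ for every member of $\mathcal L$, and Sect. 4.1 bounds the cost.

For the second statement, take three disjoint paths with $m$ vertices each and edges of weight 1. Join their first vertices by a triangle with edges of weight $1/2$, and likewise their last vertices. This is the standard point $x^*\in\mathrm{SEP}(V)$ from the $4/3$ lower bound on the integrality gap. In the shortest-path metric of its support, with unit edge lengths, $c(x^*)=3m$.

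For $j<m$, let $U_j$ contain the first $j$ vertices of each path. These sets are nested and have slack 1. If they are all intervals of a tour, then for $2\le j<m$ the three vertices of $U_j\setminus U_{j-1}$ form at most two intervals. Two of them are therefore adjacent in the tour, at distance at least $2\min\{j-1,m-j\}$. The tour costs $\Omega(m^2)$. □

## 6 Concluding remarks

We have shown that one distribution on tours can reproduce every subtour slack of a fractional point, and its cost in every metric, up to constant factors. The constants have not been optimised, and we make no claim that the algorithm is useful in practice.

Several questions remain. The best constants in Theorem 1 are not determined here, and neither is the exact worst-case ratio for compatible tours. The slack at which the first statement of Theorem 2 ceases to hold with any constant factor lies between $1/20$ and $1$. It would also be interesting to know whether Theorem 1 extends to the asymmetric problem. Our argument does not, because it traverses stored paths in either direction.
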